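# The Optimal Cost of Privacy in Offline Reinforcement Learning via Regularized Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) uses logged records that often belong to individuals. Without privacy, its minimax rate in tabular problems is known. This paper determines the rate under $\varepsilon$-differential privacy, up to logarithmic factors and for every sample size. With $n$ users, $S$ states, horizon $H$ and single-policy concentrability $C\ge4$, the rate is

$$\min\Big\{H,\ \sqrt{\frac{H^3SC}{n}}+\frac{LH^2SC}{n\varepsilon}\Big\}.$$

Here $L=1$ when each user supplies one transition of a discounted problem, and $L=H$ when each user supplies one episode under a possibly history-dependent behavior policy. The algorithm adds a Laplace vector to the $\ell_2$-regularized Bellman equation and solves it. Regularization makes every mode of this switching equation strictly diagonally dominant, which lets us compute and compare the densities of its solutions.

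## 1 Introduction

Offline RL seeks a good policy from data collected earlier, such as treatment histories. Rashidinejad et al. (2021) showed that the data need only cover one optimal policy. If $C$ measures this coverage, the minimax suboptimality is of order $\sqrt{H^3SC/n}$ up to logarithms (Xie et al., 2021; Li et al., 2024).

A learned policy can reveal the records used to train it. Qiao and Wang (2023) therefore introduced offline RL with differential privacy (DP), and showed that privacy costs a term of order $1/n$. Their term grows with both the number of states and the inverse probability of the rarest state-action pair in the data, even when that pair is irrelevant. To our knowledge, the optimal cost has remained open.

The obvious approaches each have a drawback. Privatizing the model puts $S$ noise variables into every Bellman backup. Privatizing value iteration by composition pays for every sweep. Adding noise to the final Q-function is expensive because one transition can move all of its entries.

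We determine the optimal cost using the idea behind RegQ (Lim and Lee, 2024). They view Q-learning as a switching system and add a term $\eta I$ that makes every mode strictly diagonally dominant. This gives a unique solution of the regularized Bellman equation, and they prove convergence to it by upper and lower comparisons. We use the same structure for privacy. A unique solution for every right-hand side makes the equation a change of variables from noise to Q-functions. Diagonal dominance then bounds the effect of one transition on the Jacobian determinant.

Our contributions are as follows.

1. We prove that solving the regularized Bellman equation with a Laplace right-hand side is purely private. The privacy loss depends only on the clipping level, the noise scale and $\eta$.
2. We show that the same regularization, with the noise centered below zero, supplies the pessimism that offline RL needs. No variance estimate is required.
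3. We give a polynomial-time private algorithm that attains the rate in the abstract without knowing $C$.
4. We prove matching lower bounds. In the discounted model they also hold under approximate DP.

**Related works:**

The closest result is that of Qiao and Wang (2023), who privatize all transition counts in the episodic model. Let $\mu_{\min}$ be the smallest positive visit probability. Under pure DP their privacy term is $\tilde O(H^3S/(n\varepsilon\mu_{\min}))$, and their guarantee requires $n\gtrsim1/\mu_{\min}$. Our privacy term is

$$\tilde O\Big(\frac{H^3\min\{SC,\,1/\mu_{\min}\}}{n\varepsilon}\Big)$$

for every $n$, which is smaller by a factor of at least $S$ up to logarithms. Their leading term is variance dependent and can be smaller than ours on particular instances. They also save a factor $\sqrt H$ under the weaker notion of concentrated DP.

Balle et al. (2016) studied private Monte Carlo policy evaluation, and Cong et al. (2026) studied private RL with one-sided feedback. Private online regret is a separate problem, treated for example by Vietri et al. (2020) and He and Zhou (2026). In that setting, Lu et al. (2026) showed that the exploration noise of randomized value iteration provides joint privacy.

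Our privacy proof adapts objective perturbation (Chaudhuri et al., 2011), which also combines a ridge term with a rank-one determinant update. That analysis concerns smooth convex losses, whereas our Jacobians are neither symmetric nor positive definite. We handle inexact solutions as Iyengar et al. (2019) do. See Watkins and Arora (2026) for recent work on that issue.

The error analysis borrows three devices: leave-one-out decoupling (Agarwal et al., 2020; Li et al., 2024), two-fold subsampling (Li et al., 2024), and the trade of a Bernstein bonus for an inverse-count term (Lee and Oh, 2025). The lower bounds build on the resetting chain of Rajaraman et al. (2020) and the coupling method of Acharya et al. (2021).

## 2 Preliminaries and Notations

### 2.1 Markov Decision Process

Let $\mathcal X$ be the finite set of state-action pairs, with $A$ actions per state. At $x=(s,a)$, the environment draws a reward and a next state $(r,s')\sim P_x$, with $r\in[0,1]$. The laws $P_x$ and the initial distribution $\rho$ are unknown. The data are the i.i.d. records of $n$ users, in one of two models.

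**(D) Discounted model.** There are $S$ states, the discount factor is $\gamma<1$, and $H=1/(1-\gamma)$. A record is one transition $(x,r,s')$, with $x$ drawn from an unknown distribution. Put $L=1$ and $H_s=H$.

**(E) Episodic model.** There are $H$ steps with $S$ states at each, and $\gamma=1$. We regard the step as part of the state and append a terminal state without actions. A record is one episode under an unknown behavior policy, which may depend on the history. Put $L=H$. Put $H_s=H-t+1$ for a state at step $t$, and $H_s=0$ at the terminal state.

In both models, a record contains $L$ transitions from distinct pairs, and $1+\gamma H_{s'}\le H_s\le H$ along every transition. We take $n$ even in the upper bounds, discarding one user if necessary.

### 2.2 Notations

Learned and competing policies map states to distributions over actions. Let $\bar r(x)$ be the mean reward, $P_xV=\mathbb E_x[V(s')]$, and $e_x$ the basis vector of $x$. The occupancy and the return of a policy are

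$$\nu^\pi(x)=\sum_{t\ge1}\gamma^{t-1}\mathbb P^\pi(x_t=x),\qquad J(\pi)=\sum_x\nu^\pi(x)\bar r(x)\le H.$$

Let $\mu(x)$ be the probability that a record contains a transition from $x$. With $0/0=0$, define

$$C^\pi=\frac LH\max_x\frac{\nu^\pi(x)}{\mu(x)},\qquad K^\pi=\sum_x\frac{\nu^\pi(x)}{\mu(x)}.$$

In each model, $C^\pi$ is the usual single-policy concentrability coefficient. A deterministic policy uses at most $LS$ pairs, so $K^\pi\le HSC^\pi$. Since $\nu^\pi$ has total mass $H$, we also have $H\le K^\pi\le H/\mu_{\min}$ whenever $K^\pi$ is finite.

### 2.3 Differential privacy

An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP (Dwork et al., 2006) if

$$\mathbb P(\mathcal M(\mathcal D)\in O)\le e^\varepsilon\,\mathbb P(\mathcal M(\mathcal D')\in O)+\delta$$

for every event $O$ and all data sets that differ in one user's record. It is $\varepsilon$-DP, or purely private, if $\delta=0$. We assume $0<\varepsilon\le1$ and use the standard composition, post-processing and group privacy properties. As usual, we allow real arithmetic and continuous noise.

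### 2.4 Switching System

Because of the maximum over actions, the maps we study are continuous and piecewise affine. We call their Jacobians on the affine pieces their *modes*.

A matrix is **$\eta$-dominant** if its off-diagonal entries are nonpositive and each row sum is at least $\eta>0$. Such matrices obey the following classical maximum principle.

**Lemma 2.1.** If $M$ is $\eta$-dominant, then $\det M>0$, and $u=M^{-1}e_x$ satisfies

$$0\le u(y)\le u(x)\le1/\eta\qquad\text{for all }y.$$

Appendix A.2 contains the proof.

## 3 Perturbed Bellman equation

This section introduces the equation, shows that its solution is private, and bounds the error of that solution.

### 3.1 Regularized Bellman equation

For $Q\in\mathbb R^{\mathcal X}$, define

$$V_Q(s)=\min\{H_s,\ \max\{0,\ \max_aQ(s,a)\}\},$$

with value zero at the terminal state. Let $\psi$ clip a real number to $[-3H,3H]$. For a finite list $Z$ of transitions, let $N(x)$ count those from $x$, and put

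$$F_Z(Q)=\eta Q-\sum_{(x,r,s')\in Z}\psi\big(r+\gamma V_Q(s')-Q(x)\big)e_x.$$

The *perturbed Bellman equation* is

$$F_Z(Q)=\xi.\tag{1}$$

Without clipping and with $\xi=0$, this is the regularized projected Bellman equation of Lim and Lee (2024) for the empirical model, with tabular features and weights $N(x)$.

Outside a finite union of hyperplanes, the Jacobian of $F_Z$ is

$$M_Z(Q)=\eta I+\sum_{z=(x,r,s')\in Z}w_z\,e_x(e_x-\gamma v_z)^\top.\tag{2}$$

Here $w_z\in\{0,1\}$ is the slope of $\psi$. The vector $v_z$ is the gradient of $V_Q(s')$, so it is zero or a basis vector. Both depend only on $z$ and $Q$. Each summand has nonpositive off-diagonal entries and nonnegative row sums. Hence every mode is $\eta$-dominant, for every list $Z$.

**Lemma 3.1.** For every $\eta>0$ and every $\xi$, equation (1) has a unique solution $Q_Z(\xi)$. If $\max_xN(x)\le n$, the iteration

$$Q^{(0)}=\xi/\eta,\qquad Q^{(k+1)}=Q^{(k)}+\frac{\xi-F_Z(Q^{(k)})}{n+\eta}\tag{3}$$

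satisfies

$$\|Q^{(k)}-Q_Z(\xi)\|_\infty\le\frac{3Hn}{\eta}\,e^{-k\eta/(n+\eta)}.$$

See Appendix A.3 for the proof. Iteration (3) is batch RegQ with a perturbation that stays fixed throughout the run.

### 3.2 Privacy of the solution

**Theorem 3.2.** Let $\xi$ have independent Laplace coordinates with scale $b$ and a fixed mean. Then $Q_Z(\xi)$ has a density $p_Z$. If $Z'$ is $Z$ with one transition added, then almost everywhere

$$e^{-3H/b}\le\frac{p_{Z'}}{p_Z}\le e^{3H/b}\Big(1+\frac1\eta\Big).$$

Appendix A.4 gives the proof. The theorem needs $\eta>0$: otherwise an unvisited pair gives the equation $0=\xi(x)$.

Lim and Lee offer two routes to stability, diagonal dominance and definiteness. Only the first serves our purpose. For example, $N$ transitions from one pair to a state whose greedy pair is unvisited give the block

$$\begin{pmatrix}N+\eta&-\gamma N\\0&\eta\end{pmatrix}.$$

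Its symmetric part is indefinite when $\gamma^2N^2>4\eta(N+\eta)$. Definiteness on all data sets would therefore force $\eta$ to be proportional to the sample size, and the bias would not vanish.

### 3.3 Error analysis

For $V=V_Q$, let $m(x)$ and $\sigma^2(x)$ be the mean and variance of $r+\gamma V(s')$ under $P_x$. The next lemma places $Q$ between two perturbations of its true Bellman backup.

**Lemma 3.3.** Let $\iota\ge1$, $\eta\ge40\iota$ and $\kappa=2\iota/(\eta H)$. Fix counts $N(x)\le n$ and a vector $\xi$ with entries in $[-3\eta H/2,-\eta H/2]$. Let $Z$ consist of $N(x)$ draws from each $P_x$, all independent.

With probability at least $1-(6n+2)|\mathcal X|e^{-\iota}$, every $Q$ with $\|Q-Q_Z(\xi)\|_\infty\le H/(n+\eta)$ satisfies, for all $x$,

$$m(x)-\kappa\sigma^2(x)-u(x)\le Q(x)\le m(x)+\kappa\sigma^2(x),\qquad u(x):=\frac{3\eta H}{N(x)+\eta}.\tag{4}$$

The proof is in Appendix A.5. The upper bound contains no inverse count, so a poorly covered action cannot look much better than it is. Quadratic changes of variable now absorb the variance on both sides.

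**Lemma 3.4.** Suppose (4) holds with $4\kappa H\le1$. Put

$$W=\frac{V+2\kappa V^2}{1+4\kappa H}.\tag{5}$$

(a) If $a\in\arg\max_{a'}Q(s,a')$ and $x=(s,a)$, then $W(s)\le\bar r(x)+\gamma P_xW$.

(b) For every policy $\pi$,

$$\rho^\top W\ge(1-6\kappa H)J(\pi)-\sum_x\nu^\pi(x)u(x).$$

This is proved in Appendix A.6. Part (a) makes $W$ a lower bound on the value of the greedy policy. Part (b) shows that only pairs visited by the competing policy contribute to the coverage error.

## 4 Algorithm

The best $\eta$ depends on the unknown coverage, so we try a geometric sequence. A larger $\eta$ tolerates proportionally more noise. The privacy losses of the runs therefore form a geometric series.

Given a failure probability $\beta\in(0,1)$, set

$$\iota=\log\frac{9n^2|\mathcal X|}{\beta},\qquad\eta_j=2^j\cdot\frac{64L\iota}{\varepsilon},\qquad j=0,\dots,\lceil\log_2n\rceil.$$

**Step 1: select transitions.** Split the users into two halves by index. Let $N'(x)$ count transitions from $x$ in the first half, and set

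$$\bar N(x)=\big\lfloor\max\{0,\ N'(x)/4-2\iota\}\big\rfloor.$$

For each $x$, put in $Z$ the first $\bar N(x)$ transitions from $x$ in the second half, or all of them if there are fewer.

**Step 2: solve the perturbed equations.** For each $\eta=\eta_j$, using fresh noise:

1. Draw $\xi$ with independent Laplace coordinates of mean $-\eta H$ and scale $\eta H/(2\iota)$.
2. Run (3) for $T=\lceil(1+n/\eta)\log(6n(n+\eta)|\mathcal X|)\rceil$ steps.
3. Add independent centered Laplace noise of scale $b'=H/(2\iota(n+\eta))$ to each coordinate of $Q^{(T)}$. Call the result $Q_j$.

**Step 3: choose actions.** Form $W_j$ from $V_{Q_j}$ by (5), with $\kappa=2\iota/(\eta_jH)$. At state $s$, choose $j$ maximizing $W_j(s)$ and let $\hat\pi(s)$ be a greedy action of $Q_j$.

Step 1 decouples the counts from the sampled outcomes. The small final noise in Step 2 hides the error from stopping the iteration. The total cost is $\tilde O\big((1+n\varepsilon/L)(nL+|\mathcal X|)\big)$ arithmetic operations.

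## 5 Privacy and Optimality Analysis

We first state the two guarantees of the algorithm, which are proved in Appendices A.7 and A.8.

**Theorem 5.1.** The collection $(Q_j)_j$, and hence $\hat\pi$, is $\varepsilon$-DP.

**Theorem 5.2.** In either model, with probability at least $1-\beta$, every policy $\pi$ with $K^\pi<\infty$ satisfies

$$J(\pi)-J(\hat\pi)\le72\sqrt{\frac{J(\pi)HK^\pi\iota}{n}}+3072\,\frac{LHK^\pi\iota}{n\varepsilon}.$$

To state the converse, consider all instances with parameters $S,A,H$ that have a deterministic optimal policy $\pi^*$ with $C^{\pi^*}\le C$. Let $\mathfrak R$ be the infimum, over $\varepsilon$-DP algorithms, of the worst-case value of $\mathbb E[J(\pi^*)-J(\hat\pi)]$ on this class.

**Theorem 5.3.** Let $S,A\ge3$ and $H,C\ge4$. There is a universal constant $c>0$ such that, in either model and for every $n$,

$$\mathfrak R\ge c\min\Big\{H,\ \sqrt{\frac{H^3SC}{n}}+\frac{LH^2SC}{n\varepsilon}\Big\}.$$

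In model (D), the same bound holds for $(\varepsilon,\delta)$-DP algorithms with $\delta\le\varepsilon$.

Appendix A.9 contains the proof. The square-root term is the known non-private lower bound, which we reprove there for completeness.

Now apply Theorem 5.2 with $\beta=1/n$, $J(\pi^*)\le H$ and $K^{\pi^*}\le HSC$. The failure event adds at most $H/n$ to the expected loss, and the loss never exceeds $H$. This gives the rate.

**Corollary 5.4.** Under the conditions of Theorem 5.3, up to a factor $O(\log(nSAL))$,

$$\mathfrak R\asymp\min\Big\{H,\ \sqrt{\frac{H^3SC}{n}}+\frac{LH^2SC}{n\varepsilon}\Big\}.$$

In particular, the statistical term dominates the privacy term exactly when $n\ge L^2HSC/\varepsilon^2$.

## 6 Conclusion

The regularization that stabilizes Q-learning also makes a noisy Bellman equation a private mechanism. With it, we determined the minimax rate of purely private tabular offline RL up to a logarithm, for both transitions and episodes.

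Our episodic lower bound uses pure DP and a population that mixes two Markov behavior policies. Under approximate DP, or for a single Markov behavior policy, the best power of $H$ in the episodic privacy term remains open. We also make no optimality claim for $C<4$.

## References

- J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT, 2021.
- A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
- B. Balle, M. Gomrokchi, D. Precup. Differentially private policy evaluation. ICML, 2016.
- K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
- L. W. Cong, G. Gan, H. Qin, Z. Yan. Privacy preserving reinforcement learning with one-sided feedback. arXiv:2605.18246, 2026.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
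- Y. He, X. Zhou. Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049, 2026.
- R. Iyengar, J. Near, D. Song, O. Thakkar, A. Thakurta, L. Wang. Towards practical differentially private convex optimization. IEEE S&P, 2019.
- H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. Annals of Statistics, 2024.
- H.-D. Lim, D. Lee. Regularized Q-learning. NeurIPS, 2024. arXiv:2202.05404.
- H. Lu, P. Gajane, S. Bai, M. S. Talebi. Randomized least squares value iteration itself is joint differentially private. arXiv:2606.01952, 2026.
- D. Qiao, Y.-X. Wang. Offline reinforcement learning with differential privacy. NeurIPS, 2023.
- N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS, 2020.
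- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS, 2021.
- G. Vietri, B. Balle, A. Krishnamurthy, Z. S. Wu. Private reinforcement learning with PAC and regret guarantees. ICML, 2020.
- A. Watkins, R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.
- T. Xie, N. Jiang, H. Wang, C. Xiong, Y. Bai. Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. NeurIPS, 2021.

## A Appendix

### A.1 Auxiliary lemmas

**Lemma A.1.** (a) Let $y_1,\dots,y_N\in[0,H]$ be i.i.d. with mean $m$ and variance $\sigma^2$. With probability at least $1-2e^{-\iota}$,

$$\Big|\sum_i(y_i-m)\Big|\le\sigma\sqrt{2N\iota}+H\iota.$$

(b) If $Y$ is binomial with mean $\lambda$, each of the events $Y>2\lambda+\iota$ and $Y<\lambda/2-\iota$ has probability at most $e^{-\iota}$.

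*Proof.* Part (a) is Bernstein's inequality. Part (b) follows from Markov's inequality, using $\mathbb Ee^Y\le e^{2\lambda}$ and $\mathbb Ee^{-Y}\le e^{-\lambda/2}$. ∎

**Lemma A.2.** Attach independent uniform bits $\theta_i$ to $B$ states, and put $\mathrm{err}_i=1-\hat\pi(\theta_i\mid i)$. If $I(\theta;\hat\pi)\le B/8$, then $\mathbb E\sum_i\mathrm{err}_i\ge B/4$.

*Proof.* Guess each bit by drawing an action from $\hat\pi$, reading actions other than $1$ as $0$. The average error probability $q$ is at most $\mathbb E\sum_i\mathrm{err}_i/B$. Let $h$ be the binary entropy in nats. Independence of the bits, Fano's inequality and concavity give $I(\theta;\hat\pi)\ge B(\log2-h(q))$. Since $\log2-h(1/4)>1/8$, we have $q\ge1/4$. ∎

**Lemma A.3.** Suppose the reward is zero at an absorbing sink and one elsewhere, and the process starts outside the sink. Given that it is outside at step $t$, suppose it enters the sink with probability $w_t^*$ under $\pi^*$, and with probability at least $w_t\ge w_t^*$ under $\pi$.

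(a) In (D), if $H\ge2$, $w_t=w\le1/H$ and $w_t^*=w^*$, then $J(\pi^*)-J(\pi)\ge H^2(w-w^*)/8$.

(b) In (E), if $\sum_tw_t\le1/2$, then $J(\pi^*)-J(\pi)\ge\frac H4\sum_{t\le H/2}(w_t-w_t^*)$.

*Proof.* The return decreases in the entry probabilities, so we may assume they equal $w_t$. In (a), the difference of returns is

$$\frac{\gamma(w-w^*)}{(1-\gamma+\gamma w)(1-\gamma+\gamma w^*)}.$$

Here $\gamma\ge1/2$ and the denominator is at most $4/H^2$.

In (b), telescope $\prod_{i<t}(1-w_i^*)-\prod_{i<t}(1-w_i)$. Each difference $w_i-w_i^*$ has coefficient at least $1-\sum_lw_l\ge1/2$. Sum over the at least $H/2$ steps $t>H/2$. The earlier steps contribute nonnegative amounts. ∎

### A.2 Proof of Lemma 2.1

By Gershgorin's theorem, every eigenvalue of $M$ has positive real part, so $\det M>0$. Writing $c_y\ge\eta$ for the row sums,

$$(Mu)(y)=c_yu(y)+\sum_{y'\ne y}|M_{yy'}|\,(u(y)-u(y')).$$

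At a minimizer $y$ of $u$, this gives $0\le e_x(y)\le c_yu(y)$. Thus $u\ge0$. Since $u\ne0$, at a maximizer $y$ it gives $e_x(y)\ge\eta u(y)>0$. Hence $y=x$ and $u(x)\le1/\eta$. ∎

### A.3 Proof of Lemma 3.1

Take any $n\ge\max_xN(x)$. The update map in (3) has modes $I-M_Z/(n+\eta)$. By (2), their entries are nonnegative and their row sums are at most $1-\eta/(n+\eta)$.

Every segment splits into finitely many pieces, each lying in the closure of one affine region. The update map is therefore a sup-norm contraction with that factor. Its fixed points are exactly the solutions of (1), so Banach's theorem gives existence and uniqueness.

Finally, (1) and $|\psi|\le3H$ give $\|Q_Z(\xi)-\xi/\eta\|_\infty\le3Hn/\eta$. The error bound follows. ∎

### A.4 Proof of Theorem 3.2

By Lemma 3.1, $F_Z$ is a bijection of $\mathbb R^{\mathcal X}$. It is affine on each of finitely many open cells. The complement of these cells is a null set, and so is its image because $F_Z$ is Lipschitz. Let $\phi$ be the density of $\xi$. Changing variables on each cell gives

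$$p_Z(Q)=\phi(F_Z(Q))\det M_Z(Q)\qquad\text{almost everywhere}.$$

Let $z=(x,r,s')$ be the added transition. The vectors $F_{Z'}(Q)$ and $F_Z(Q)$ differ only in coordinate $x$, and by at most $3H$. The ratio of the first factors thus lies in $[e^{-3H/b},e^{3H/b}]$.

For the second factors, put $u=M_Z(Q)^{-1}e_x$. By (2) and the matrix determinant lemma,

$$\frac{\det M_{Z'}(Q)}{\det M_Z(Q)}=1+w_z\big(u(x)-\gamma v_z^\top u\big).$$

Lemma 2.1 gives $0\le v_z^\top u\le u(x)\le1/\eta$. This ratio therefore lies in $[1,1+1/\eta]$. ∎

### A.5 Proof of Lemma 3.3

*Removing $\psi$.* Define

$$(\mathcal T_\eta Q)(x)=\frac{\sum_{(x,r,s')\in Z}(r+\gamma V_Q(s'))+\xi(x)}{N(x)+\eta},$$

where the sum runs over the transitions from $x$. This is a sup-norm contraction with factor $n/(n+\eta)$. Every target $r+\gamma V_Q(s')$ lies in $[0,H]$, so the fixed point has entries in $[-3H/2,H]$. At that point every argument of $\psi$ has magnitude at most $5H/2$. The fixed point thus solves (1), and it equals $\tilde Q:=Q_Z(\xi)$.

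*Decoupling.* For a pair $x$ and a number $q$, replace coordinate $x$ of $\mathcal T_\eta$ by the constant $q$. Let $Q^{x,q}$ be the resulting fixed point. It does not depend on the transitions from $x$, and $\tilde Q=Q^{x,\tilde Q(x)}$. The distance $D=\|Q^{x,q}-Q^{x,q'}\|_\infty$ satisfies

$$D\le\max\Big\{|q-q'|,\ \frac n{n+\eta}D\Big\},$$

so $D\le|q-q'|$.

Let $q$ range over the $3n+1$ multiples of $H/n$ in $[-2H,H]$. Condition on the transitions from the other pairs, and apply Lemma A.1(a) to the targets at $x$ formed with $V_{Q^{x,q}}$. A union bound over $x$ and $q$ gives the stated probability. Work on this event.

Fix an admissible $Q$ and a pair $x$. Write $N=N(x)$, and let $y_i$ be the targets at $x$ formed with $V_Q$. Some grid vector $Q^{x,q}$ is within $2H/n$ of $Q$. Passing from it to $Q$ changes the centered sum by at most $4H$ and the standard deviation by at most $2H/n$. Therefore

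$$\Big|\sum_i(y_i-m)\Big|\le\sigma\sqrt{2N\iota}+8H\iota.$$

*The two inequalities.* Since $\tilde Q=\mathcal T_\eta\tilde Q$ and $\|Q-\tilde Q\|_\infty\le H/(n+\eta)$,

$$\Big|(N+\eta)Q(x)-\sum_iy_i-\xi(x)\Big|\le\frac{(2N+\eta)H}{n+\eta}\le2H.$$

Consequently,

$$(N+\eta)(Q(x)-m)=\xi(x)-\eta m+E,\qquad|E|\le\sigma\sqrt{2N\iota}+10H\iota.$$

The AM–GM inequality gives $\sigma\sqrt{2N\iota}\le\kappa N\sigma^2+\eta H/4$. Also $10H\iota\le\eta H/4$, and $\xi(x)-\eta m$ lies in $[-5\eta H/2,-\eta H/2]$. Hence

$$-\kappa N\sigma^2-3\eta H\le(N+\eta)(Q(x)-m)\le\kappa N\sigma^2.$$

Dividing by $N+\eta$ proves (4). ∎

### A.6 Proof of Lemma 3.4

Fix $x=(s,a)$ and let $y=r+\gamma V(s')\in[0,H_s]$. We have

$$y^2-\gamma^2V(s')^2=r\,(y+\gamma V(s'))\le2Hr.$$

Taking expectations and using $\gamma^2\le\gamma$ gives

$$m^2+\sigma^2\le2H\bar r+\gamma P_x(V^2).\tag{6}$$

(a) The function $g(v)=v+2\kappa v^2$ has slope in $[1,2]$ on $[0,H]$. For a greedy action, (4) gives $V(s)\le\max\{Q(x),0\}\le m+\kappa\sigma^2$. By (6),

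$$g(V(s))\le g(m)+2\kappa\sigma^2=m+2\kappa(m^2+\sigma^2)\le(1+4\kappa H)\bar r+\gamma P_xg(V).$$

Divide by $1+4\kappa H$.

(b) The function $f(v)=v-\kappa v^2$ has slope in $[0,1]$ on $[0,H]$. For every action, (4) and $m\le H_s$ give $V(s)\ge\min\{Q(x),H_s\}\ge m-\kappa\sigma^2-u$. By (6),

$$f(V(s))\ge f(m)-\kappa\sigma^2-u\ge(1-2\kappa H)\bar r-u+\gamma P_xf(V).$$

Unrolling this inequality along $\pi$ yields

$$\rho^\top V\ge\rho^\top f(V)\ge(1-2\kappa H)J(\pi)-\sum_x\nu^\pi(x)u(x).$$

The claim follows from $W\ge V/(1+4\kappa H)$ and $(1-2\kappa H)/(1+4\kappa H)\ge1-6\kappa H$. ∎

### A.7 Proof of Theorem 5.1

Replacing one record affects at most $2L$ pairs. If the user is in the first half, the quota of each affected pair changes by at most one. If the user is in the second half, the selected transitions at each affected pair change by at most one insertion and one deletion. So $Z$ changes by at most $4L$ insertions and deletions in total.

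Fix $\eta=\eta_j$. Theorem 3.2 with $b=\eta H/(2\iota)$ bounds the privacy loss of each such operation by $(6\iota+1)/\eta\le7\iota/\eta$. The exact solution is therefore $(28L\iota/\eta)$-DP. It remains so after adding Laplace noise of scale $b'$.

For every input and every $\xi$, Lemma 3.1 and the choice of $T$ give

$$\|Q^{(T)}-Q_Z(\xi)\|_1\le\frac{H}{2\eta(n+\eta)}=\frac{b'\iota}{\eta}.\tag{7}$$

Given $\xi$, the Laplace densities centered at these two vectors differ by a factor of at most $e^{\iota/\eta}$ in either direction. This persists after averaging over $\xi$. Applying it to both neighboring inputs shows that $Q_j$ is $(30L\iota/\eta_j)$-DP.

By composition, the total loss is at most $60L\iota/\eta_0\le\varepsilon$. Step 3 is post-processing. ∎

### A.8 Proof of Theorem 5.2

Generate the second half of the data from independent stacks of i.i.d. draws from each $P_x$, with the $k$-th visit to $x$ reading the $k$-th entry. This gives the correct law for any behavior policy. Let $Z^\circ$ contain the first $\bar N(x)$ entries of each stack. Given the first half, $Z^\circ$ has the distribution required by Lemma 3.3.

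Let $N''(x)$ be the count in the second half. Both $N'(x)$ and $N''(x)$ are binomial with mean $\lambda=n\mu(x)/2$. By Lemma A.1(b), outside an event of probability $3|\mathcal X|e^{-\iota}$, every $x$ satisfies

$$\lambda/2-\iota\le N'(x)\le2\lambda+\iota,\qquad N''(x)\ge\lambda/2-\iota.$$

Then $\bar N(x)\le N''(x)$, so $Z=Z^\circ$. Moreover, $\bar N(x)\ge n\mu(x)/16-4\iota$, so

$$\bar N(x)+\eta_j\ge n\mu(x)/16.\tag{8}$$

For each $j$, outside an event of probability $2|\mathcal X|e^{-\iota}$, the vector $\xi$ lies in the range required by Lemma 3.3 and the final noise has sup norm at most $H/(2(n+\eta_j))$. By (7), $Q_j$ is then within $H/(n+\eta_j)$ of the exact solution.

Apply Lemma 3.3 to $Z^\circ$, conditionally on the first half and on $\xi$. There are at most $n$ indices $j$, so the total failure probability is at most

$$\big(3+n(6n+4)\big)|\mathcal X|e^{-\iota}\le\beta.$$

Outside these events, every $Q_j$ satisfies (4), with $\kappa H\le1/32$.

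Put $\bar W=\max_jW_j$. Lemma 3.4(a) and Step 3 give

$$\bar W(s)\le\bar r(s,\hat\pi(s))+\gamma P_{(s,\hat\pi(s))}\bar W.$$

Unrolling shows that $J(\hat\pi)\ge\rho^\top\bar W\ge\rho^\top W_j$ for every $j$. Lemma 3.4(b) and (8) now give

$$J(\pi)-J(\hat\pi)\le\min_j\Big\{\frac{12\iota J(\pi)}{\eta_j}+\frac{48\eta_jHK^\pi}{n}\Big\}.$$

Let $\eta^*=\frac12\sqrt{\iota J(\pi)n/(HK^\pi)}$. Since $J(\pi)\le H$ and $K^\pi\ge1$, we have $\eta^*\le n\eta_0$. Some $j$ therefore satisfies $\eta^*\le\eta_j\le\max\{2\eta^*,\eta_0\}$. Substituting this $j$ proves the theorem. ∎

### A.9 Proof of Theorem 5.3

Each construction has a hub, a sink and $k=S-2\ge S/3$ test states. Rewards are as in Lemma A.3, and actions are numbered from $0$. Test states carry independent uniform bits $\theta$, and we bound the loss averaged over these bits. The optimal and behavior policies play $0$ at the sink. Transitions from unreachable states are arbitrary.

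It suffices to prove each of the two terms separately, truncated at $H$.

**Privacy term in (D).** Set

$$p=\min\Big\{\frac C{6n\varepsilon},\ \frac1{kH}\Big\}.$$

Let $\rho$ put mass $p$ on each test state and the rest on the hub. From the hub, the next state is drawn from $\rho$. At test state $i$, action $\theta_i$ also leads to $\rho$, while every other action leads to the sink. The optimal policy plays $0$ at the hub and $\theta_i$ at state $i$.

Let $\mu$ be $\nu^{\pi^*}/(CH)$ plus mass $1-1/C$ on the sink with action $0$. Then $C^{\pi^*}=C$.

If one bit is flipped, the two data sets can be coupled to differ in $np/C$ records in expectation. For $\delta\le\varepsilon\le1$, outputs on neighboring inputs are within total variation distance $e^\varepsilon-1+\delta\le3\varepsilon$. The two output laws are thus within distance $3\varepsilon np/C\le1/2$. It follows that $\mathbb E\,\mathrm{err}_i\ge1/4$ for every $i$.

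Apply Lemma A.3(a) with $w^*=0$ and $w=p\sum_i\mathrm{err}_i\le1/H$. The expected loss is at least

$$\frac{H^2kp}{32}\gtrsim\min\Big\{H,\ \frac{H^2SC}{n\varepsilon}\Big\}.$$

**Privacy term in (E).** Let $\ell=\lfloor H/4\rfloor\ge H/8$, and set

$$p=\min\Big\{\frac{C\ell}{8n\varepsilon},\ \frac1{kH}\Big\},\qquad q=\frac{kp}{C}\le\frac12.$$

The process starts at the hub and moves as follows.

- At the hub at an odd step, action $1$ leads to a uniform test state. Every other action leads to each test state with probability $p$, and otherwise to the hub.
- At an even step $t$, the hub leads to the hub. Test state $i$ leads to the hub under action $\theta_{t,i}$, and to the sink under every other action.

The $\ell k$ bits with even $t\le H/2$ are random, and the later bits are zero. The policy $\pi^*$ plays $0$ at the hub and the correct bit at each test. It never enters the sink, so it is optimal.

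With probability $q$, a user is an *explorer*, who plays $1$ at the hub and the correct bit at each test. Every other user plays $0$ at the hub and $2$ at each test.

A non-explorer avoids the sink with probability at least $1-kpH/2\ge1/2$. Thus $\nu^{\pi^*}/\mu\le4$ at the hub pairs. At a correct test pair, $\nu^{\pi^*}=p$ and $\mu=q/k$. Hence $C^{\pi^*}\le C$.

Let $\mathcal D_0$ be the data set with each explorer's record replaced by one fixed record. It is independent of $\theta$. By group privacy, the log likelihood ratio between $\mathcal M(\mathcal D)$ and $\mathcal M(\mathcal D_0)$ is at most $\varepsilon$ times the number of explorers. Therefore

$$I(\theta;\hat\pi)\le I(\theta;\hat\pi\mid\mathcal D_0)\le\mathbb E\,\mathrm{KL}\big(\mathcal M(\mathcal D)\,\|\,\mathcal M(\mathcal D_0)\big)\le\varepsilon nq\le\frac{\ell k}8.$$

Lemma A.2 gives $\mathbb E\sum_{t,i}\mathrm{err}_{t,i}\ge\ell k/4$.

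Whatever a policy does at the hub, it reaches each test state with probability at least $p$. We may thus apply Lemma A.3(b) with $w_t^*=0$, with $w_t=p\sum_i\mathrm{err}_{t,i}$ for even $t\le H/2$, and with $w_t=0$ otherwise. Here $\sum_tw_t\le\ell kp\le1/4$. The expected loss is at least

$$\frac{H\ell kp}{16}\gtrsim\min\Big\{H,\ \frac{H^3SC}{n\varepsilon}\Big\}.$$

**Statistical term in both models.** Put $\Delta=\min\{1,\sqrt{kCH/(8n)}\}$ and start at a uniform test state. At a test state with bit $\theta$, the probability of entering the sink is $1/(4H)$ under action $\theta$, is $(1+\Delta)/(4H)$ under action $1-\theta$, and is one under other actions. Otherwise the next state is a uniform test state.

In (D), there are $B=k$ bits. Put $\mu(i,0)=\mu(i,1)=1/(kC)$, with the remaining mass, at least $1/2$, on the sink with action $0$. Then $C^{\pi^*}\le C$.

In (E), there are $B=k\lfloor H/2\rfloor$ bits, one for each test state at each step $t\le H/2$. At later steps, both actions $0$ and $1$ enter the sink with probability $1/(4H)$. The behavior policy plays $2$ at the first step with probability $1-4/C$, and otherwise plays uniformly on $\{0,1\}$ at all test states. Uniform play avoids the sink with probability at least $1/2$, so

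$$\frac1{kC}\le\mu(t,i,a)\le\frac2{kC}\qquad(a\in\{0,1\}).$$

The behavior policy is in the sink at least as often as $\pi^*$. Again $C^{\pi^*}\le C$.

In both models, compare the data law with the one at $\Delta=0$. Each bit changes one transition law, with divergence

$$\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{1+\Delta}{4H}\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac1{4H}\big)\Big)\le\frac{\Delta^2}{4H-1}\le\frac{\Delta^2}{2H}.$$

The chain rule gives $I(\theta;\hat\pi)\le nB\Delta^2/(kCH)\le B/8$. By Lemma A.2, the average error is at least $1/4$ in expectation.

Apply Lemma A.3 with $w_t^*=1/(4H)$ and $w_t=(1+\Delta\,\overline{\mathrm{err}}_t)/(4H)$. Here $\overline{\mathrm{err}}_t$ is the average error over the bits in use at step $t$, or zero if there are none. In either model, the expected loss is at least a universal constant times

$$H\Delta\gtrsim\min\Big\{H,\ \sqrt{\frac{H^3SC}{n}}\Big\}.\qquad∎$$
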